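# CONVEX FUNCTIONALS WHICH ARE NEARLY INTEGRALS

Claude

*Autonomous unpublished manuscript*

Rockafellar's formula for the conjugate of a convex integral depends on splicing functions along measurable sets. We determine how much of it survives on a convex subset of the unit ball of $L^1(T;R^n)$ in which splicing is possible only up to an error $\varepsilon$. For fixed $n\ge2$, the uniform distance on the unit ball of $L^\infty$ from the support function of such a set to the integral functionals is, in the worst case, $(\frac{n-1}4+o(1))\,\varepsilon\log_2(1/\varepsilon)$. It is of order $\varepsilon$ when $n=1$, and it need not be small when $n\ge1/\varepsilon$. For weak* lower semi-continuous, 1-Lipschitz convex functionals which are local up to $\varepsilon$, the exact constant is $n/4$.

Let $T$ carry a nonzero $\sigma$-finite measure $dt$. The spaces $L^1_n$ and $L^\infty_n$ of $R^n$-valued functions are paired by $\langle u,v\rangle=\int\langle u(t),v(t)\rangle dt$. We write $B$ for the Euclidean unit ball of $R^n$, $\mathcal B$ for the unit ball of $L^\infty_n$, and
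$$I_f(u)=\int_T f(t,u(t))\,dt .$$
A convex integrand $f$, proper and lower semi-continuous in its second argument, is *normal* if it is measurable along each member of a countable family of measurable functions whose values at each $t$ include a dense subset of $\operatorname{dom}f(t,\cdot)$. Rockafellar [16, Theorem 2] proved that $I_f$ on $L^1_n$ and $I_{f^*}$ on $L_n^\infty$ are then conjugate, provided each integrand is summable along some function of its space. We call this the *conjugacy theorem*.

Its proof forms the *splice* $[u,u']_E$, equal to $u$ on a measurable set $E$ and to $u'$ elsewhere. A set closed under splicing is called *decomposable*. By Hiai and Umegaki [8], the nonempty closed decomposable subsets of $L^1_n$ are those given by a measurable pointwise constraint $u(t)\in\Gamma(t)$. In the convex case, such a constraint can be absorbed into the integrand by means of infinite values.

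Our question is how far decomposability can be relaxed. Call a nonempty set $C\subset L^1_n$ *$\varepsilon$-decomposable* if
$$\operatorname{dist}([u,u']_E,\,C)\le\varepsilon\qquad\text{for all }u,u'\in C\text{ and all }E.$$
Is the conjugate of $I_f$ on $C$ then close to an integral functional? The case $f=0$ already matters; here the conjugate is the support function $\sigma_C(v)=\sup_{u\in C}\langle u,v\rangle$. One may also ask whether $C$ is close to a decomposable set $D$. We measure this by
$$\rho(C,D)=e(C,D)+e(D,C),\qquad e(C,D)=\sup_{u\in C}\operatorname{dist}(u,D).$$
For bounded convex sets, separation gives $e(C,D)=\sup_{\mathcal B}(\sigma_C-\sigma_D)$.

There is a parallel question for functionals. Say that $J$ has *defect at most* $\varepsilon$ if
$$\bigl|J(v)+J(v')-J([v,v']_E)-J([v',v]_E)\bigr|\le2\varepsilon\tag{1}$$
for all $v,v'\in\mathcal B$ and all $E$. Splicing twice restores the original pair, so it suffices to verify (1) without the absolute value. A real functional of defect $0$ is *local*. Every integral functional finite on $\mathcal B$ is local; for converse results see [7]. Call $J$ *admissible* if it is a finite supremum on $L^\infty_n$ (that is, a supremum with finite values) of functionals $\langle u,\cdot\rangle-\alpha$ with $\|u\|_1\le1$. If $C$ is an $\varepsilon$-decomposable subset of the unit ball, then $\sigma_C$ is admissible, and splicing near-maximizers shows that its defect is at most $\varepsilon$.

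Throughout, $0<\varepsilon\le1/4$, $\log$ has base 2, and
$$\ell=\log(1/\varepsilon),\qquad \omega_n=n\varepsilon\log\Bigl(1+\frac1{n\varepsilon}\Bigr).$$
Thus $\varepsilon\ell\le\omega_n\le2n\varepsilon\ell$, and $\omega_n\ge1$ when $n\varepsilon\ge1$. The letter $c$ denotes positive absolute constants, and $c_n$ constants depending only on $n$.

For convex $\varepsilon$-decomposable subsets of the unit ball and $n\ge2$, we show that the worst value of $\inf_D\rho(C,D)$ is
$$\frac{n-1}2\,\varepsilon\ell+O_n(\varepsilon\log\ell)$$
(Theorems 2 and 3). The worst distance on $\mathcal B$ from $\sigma_C$ to an integral functional is half of this. For admissible functionals of defect at most $\varepsilon$, it is $\frac n4\varepsilon\ell+O_n(\varepsilon\log\ell)$ (Theorems 1 and 4). All three quantities are of order $\omega_n$, uniformly in $n\ge2$ and $\varepsilon$. For sets of scalar functions the order is $\varepsilon$. So the conjugacy theorem is stable with a linear error only for $n=1$, and it has no stability estimate independent of the dimension.

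The closest earlier result is the theorem of Kalton and Roberts [10]: a real set function additive up to $\varepsilon$ lies within $K\varepsilon$ of an additive one, with $K$ absolute. Later work [4], [5], [9] places the best $K$ between 3 and 19. That theorem concerns functions with two values, and our estimate for scalar sets is essentially a consequence of it. We know of no earlier estimates for the vector problems above. Logarithmic obstructions to approximate linearity go back to Ribe [15].

We borrow the use of concentrators from [10], and the duality in Lemma 1 from [2] and [4]. The exact constants come from two further steps. One is a fractional form of randomized routing, an idea of Valiant [17]. The other uses the parametrization of subgradients due to Minty [11] and Moreau [12], which serves in [16] to prove measurability, in the way that Dudley [3] and Bronshtein and Ivanov [1] approximate convex bodies.

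**2. Functions on finite products.** Let $N$ be finite, and let $\Phi$ be a bounded real function on $X=\prod_{i\in N}X_i$. Its defect is defined by (1), with $E\subset N$. A function of the form $\sum g_i(y_i)$ is *separable*. Random elements will take finitely many values. Two random elements $U,V$ of $X$ are *matched* if $U_i$ and $V_i$ have the same law for each $i$. Put
$$\operatorname{gap}\Phi=\sup\{\mathbf E\Phi(U)-\mathbf E\Phi(V)\mid U,V\text{ matched}\}.$$

LEMMA 1. (a) *One has $\operatorname{gap}\Phi\le\gamma$ if and only if $\Phi\le G\le\Phi+\gamma$ for some separable $G$.*

(b) *For each $a$ in a finite set $A_i$, let $b_i(a,\cdot)$ be a bounded function on a nonempty set $X_i(a)\subset X_i$. Then the defect and gap of*
$$\Psi(a)=\sup\Bigl\{\Phi(y)-\sum b_i(a_i,y_i)\Bigm| y_i\in X_i(a_i)\Bigr\},\qquad a\in\prod A_i,$$
*do not exceed those of $\Phi$. The same holds with an infimum.*

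*Proof.* Sufficiency in (a) is clear. For necessity, first let $X$ be finite. The distance from $\Phi$ to the separable functions is the maximum of $\int\Phi\,d\mu$ over signed measures of norm at most 1 annihilating them. Such a measure of norm 1 is half the difference of the laws of a matched pair. So the distance is at most $\gamma/2$, as required. For general $X$, fix $o\in X$ and write the approximants on finite subproducts containing $o$ as $\alpha+\sum g_i$, with $g_i(o_i)=0$. They are uniformly bounded, and Tychonoff's theorem supplies a limit.

In (b), splicing near-optimal points for $a$ and $a'$ gives the bound on the defect. The operation defining $\Psi$ preserves order and separability and commutes with adding constants. Hence (a) gives the bound on the gap.

For the rest of this section, the $X_i$ are finite and $\Phi$ has defect at most $\varepsilon$. Fix $o\in X$ and normalize $\Phi(o)=0$.

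LEMMA 2. *If $U,V$ are matched, $\eta>0$, and $\mathbf P(U_i\ne o_i)\le\eta$ for all $i$, then*
$$\mathbf E\Phi(U)-\mathbf E\Phi(V)\le144\varepsilon+2\eta\operatorname{gap}\Phi .$$

*Proof.* We use Pippenger's theorem [14]: for every large $m$ there is a bipartite graph with $6m$ inputs, $4m$ outputs and at most $36m$ edges, in which any set of at most $3m$ inputs has a matching into the outputs.

Let $\gamma(\eta)$ be the largest possible left side, and suppose $\eta\le1/2$ is rational. The pairs of laws in question form a rational polytope. So $\gamma(\eta)$ is attained with $U$ and $V$ uniform on two lists of $6m$ points, with $m$ as large as we wish.

Place the first list on the inputs. For each $i$, match into the outputs those inputs whose $i$th coordinate differs from $o_i$, and send these coordinates along the matching. Each edge and each output thereby receives a point of $X$, unfilled coordinates being those of $o$.

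By (1), dividing a point into two parts which differ from $o$ on disjoint sets changes the total value of $\Phi$ by at most $2\varepsilon$. Hence the sums of $\Phi$ over the inputs and over the outputs are each within $72m\varepsilon$ of the sum over the edges. Treat the second list in the same way. The two output lists define a matched pair, and
$$\gamma(\eta)\le48\varepsilon+\tfrac23\gamma(\tfrac32\eta).$$
Iterate until the argument exceeds $1/2$, and then bound $\gamma(\cdot)$ by the gap. Irrational $\eta$ follow by monotonicity, and the case $\eta>1/2$ is trivial.

In the next lemma, the coefficient 1 of $\log Q$ is what will determine our constants.

LEMMA 3. *Let $U,V$ be matched, $0<\eta\le1$ and $q\ge1$. Suppose that $\mathbf P(U_i\in Y_i)\ge1-\eta$ for sets $Y_i$ of at most $q$ elements. With $Q=4q/\eta^3$,*
$$\mathbf E\Phi(U)-\mathbf E\Phi(V)\le\varepsilon(\log Q+\log\log Q+150)+6\eta\operatorname{gap}\Phi .$$

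*Proof.* A *field* $\pi$ is a family of nonnegative measures $\pi_i$ on $X_i$, each of mass at most 1. Complete each to a probability by adding mass at $o_i$, and let $\bar\Phi(\pi)$ be the mean of $\Phi$ under the product. We claim that
$$\bigl|\bar\Phi(\pi^1)+\bar\Phi(\pi^2)-\bar\Phi(\pi^3)-\bar\Phi(\pi^4)\bigr|\le2\varepsilon\quad\text{if }\ \pi^1+\pi^2=\pi^3+\pi^4.\tag2$$
Completion preserves the hypothesis. At each $i$, the four completed measures can therefore be written as $\alpha+\beta$, $\alpha'+\beta'$, $\alpha+\beta'$, $\alpha'+\beta$, with nonnegative terms: take $\alpha=\min(\pi^1_i,\pi^3_i)$ and $\alpha'=\min(\pi_i^2,\pi_i^4)$. Then $\alpha$ and $\alpha'$ have the same mass $s$. With probability $s$, put $i$ in $E$ and draw $y_i,y_i'$ from the normalizations of $\alpha,\alpha'$. Otherwise draw them from those of $\beta,\beta'$. Doing this independently for all $i$ and averaging (1) gives (2).

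Let $k=\lceil\log Q+\log\log Q\rceil+1$ and $M=2^k$, so that $M\ge2(k+1)q/\eta^3$. Take independent copies $U^1,\dots,U^M$ of $U$ and $V^1,\dots,V^M$ of $V$. For $0\le j\le k$, divide $\{1,\dots,M\}^2$ into $M$ dyadic rectangles of size $2^j\times2^{k-j}$, said to be of *level* $j$. Those of level 0 are the rows, and those of level $k$ are the columns.

Fix $i$. Divide the support of $U_i$ into classes, namely the single points of $Y_i$ and one class for any remaining points. Put $\kappa_{ab}=1/p$ if $U^a_i$ and $V_i^b$ lie in the same class, of probability $p$, and put $\kappa_{ab}=0$ otherwise. The conditional mean of $\kappa_{ab}$ given either $U_i^a$ or $V^b_i$ is 1. So the $\kappa_{ab}$ are uncorrelated. Their variance is at most $q$.

Call a rectangle *overloaded at $i$* if the average $S$ of the $\kappa_{ab}$ over it exceeds $1+\eta$. By symmetry, each of its entries satisfies
$$\mathbf E[\kappa_{ab};\,S>1+\eta]=\mathbf E[S;\,S>1+\eta]\le\frac2{\eta^2}\mathbf E(S-1)^2\le\frac{\eta}{k+1}.$$
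Define
$$\pi^{ab}_i=\frac{\kappa_{ab}}{(1+\eta)M}\,\delta_{U_i^a}$$
if $U^a_i\in Y_i$ and none of the $k+1$ rectangles containing $(a,b)$ is overloaded at $i$. Otherwise let $\pi^{ab}_i=0$. This measure vanishes unless $U^a_i=V^b_i$. Its expected mass is at least $(1-2\eta)/((1+\eta)M)\ge(1-3\eta)/M$.

For every rectangle $R$, the sum $\pi^R=\sum_{(a,b)\in R}\pi^{ab}$ is a field. Let $\Sigma_j$ be the average of $\bar\Phi(\pi^R)$ over level $j$. Each of the $M/2$ dyadic blocks of size $2^{j+1}\times2^{k-j}$ is the union of two rectangles of level $j$, and also of two of level $j+1$. By (2), $|\Sigma_j-\Sigma_{j+1}|\le\varepsilon$, whence $|\Sigma_0-\Sigma_k|\le k\varepsilon$.

If $R$ is row $a$, the remainder $\tau^a=(\delta_{U^a_i}-\pi_i^R)_i$ is a field, and (2) gives
$$|\Phi(U^a)-\bar\Phi(\pi^R)-\bar\Phi(\tau^a)|\le2\varepsilon.$$
The same holds for the columns and the $V^b$. The remainders of a uniformly chosen row and of a uniformly chosen column have the same expectation, of mass at most $3\eta$ at each $i$. Sampling from their completions thus gives a pair to which Lemma 2 applies. Altogether,
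$$\mathbf E\Phi(U)-\mathbf E\Phi(V)\le(k+4+144)\varepsilon+6\eta\operatorname{gap}\Phi .$$

COROLLARY. *If each $X_i$ has at most $q$ elements, then $\operatorname{gap}\Phi\le c\,\varepsilon\log(2q)$.*

*Proof.* Take $Y_i=X_i$ and $\eta=1/12$.

**3. Convex functions of finitely many vectors.** In this section $\Phi$ is convex on $(R^n)^N$ and satisfies $|\Phi(y)-\Phi(z)|\le\max|y_i-z_i|$. Its restriction to $B^N$ has defect at most $\varepsilon$ and gap $\gamma$. Clearly $\gamma\le2$. By Lemma 1 there are bounded functions $g_i$ on $B$ with
$$\Phi\le\sum g_i\le\Phi+\gamma\quad\text{on }B^N.\tag3$$
We take them to be convex. Indeed, Jensen's inequality, applied with independent coordinates, shows that (3) survives the passage to convex hulls.

If $\Phi$ is positively homogeneous, it is the support function of a compact convex set $K$ in the unit ball of the norm $\|x\|=\sum|x_i|$. The quantities $e(\cdot,\cdot)$ below refer to this norm.

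LEMMA 4. *One has $\gamma\le c\,\omega_n$.*

*Proof.* We may assume $\delta=n\varepsilon\le1$. Round every coordinate to a $\delta$-net of $B$ with $q\le(1+2/\delta)^n$ points. Matched pairs remain matched, so the corollary gives $\gamma\le2\delta+c\,\varepsilon\log(2q)$.

The functions in (3) need not be support functions when $\Phi$ is one. They can be replaced by support functions at a cost of lower order.

LEMMA 5. *If $\Phi$ is positively homogeneous, there is a product $\Gamma=\prod\Gamma_i$ of nonempty compact convex sets with*
$$e(K,\Gamma)\le c\,\varepsilon\log\ell,\qquad e(\Gamma,K)\le\gamma+c\,\varepsilon\log\ell .$$
*If $n=1$, both quantities can be made at most $c\,\varepsilon$.*

*Proof.* Let $\Lambda=\{2^{-j}\mid0\le j\le\lceil\ell\rceil\}$, and put
$$F_i(\lambda,x)=\sup_{|y|\le\lambda}\{\langle x,y\rangle-g_i(y)\}.$$
For $a\in(\Lambda\cup\{*\})^N$ define
$$\Psi(a)=\sup_{x\in K}\ \sum_{a_i\ne*}F_i(a_i,x_i)/a_i .$$
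This has the form in Lemma 1(b), with $X_i(\lambda)=B$, $b_i(\lambda,y)=g_i(\lambda y)/\lambda$, $X_i(*)=\{0\}$ and $b_i(*,0)=0$. It vanishes at $(*,\dots,*)$. By the corollary to Lemma 3, there are numbers $t_i(\lambda)$ such that
$$\Bigl|\Psi(a)-\sum_{a_i\ne*}t_i(a_i)/a_i\Bigr|\le\beta,\qquad\beta=c\,\varepsilon\log\ell.\tag4$$

In particular, $m_\lambda(E)=\sup_{x\in K}\sum_{i\in E}F_i(\lambda,x_i)$ is within $\lambda\beta$ of $\sum_Et_i(\lambda)$. Now $m_1(N)\le0$, $m_1(E)\ge-\sum_Eg_i(0)$, and $m_{\lambda/2}\le m_\lambda$. Therefore
$$\sum t_i(1)\le\beta,\qquad\sum(-g_i(0)-t_i(1))^+\le\beta,\qquad\sum(t_i(\lambda/2)-t_i(\lambda))^+\le\tfrac32\lambda\beta,$$
the last whenever $\lambda,\lambda/2\in\Lambda$. Let $s_i$ be the largest of $-g_i(0)$ and the $t_i(\lambda)$. It follows that $\sum s_i\le5\beta$.

Put $\theta_i=\sup_Bg_i-g_i(0)$, so that $\sum\theta_i\le3$, and define
$$\Gamma_i=\{x\in R^n\mid F_i(1,x)\le s_i+2\varepsilon\theta_i\}.$$
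This set is compact and convex, and it contains the subgradients of $g_i$ at 0. For $x\in\Gamma$ and $y\in B^N$, (3) gives $\langle x,y\rangle\le\Phi(y)+\gamma+5\beta+6\varepsilon$. This bounds $e(\Gamma,K)$.

For the other bound, set
$$d_i(x)=\max_{\lambda\in\Lambda}\,(F_i(\lambda,x)-s_i)^+/\lambda .$$
Given $x\in K$, apply (4) with $a_i$ a maximizing $\lambda$ where $d_i(x_i)>0$, and $a_i=*$ elsewhere. This yields $\sum d_i(x_i)\le\beta$. It remains to prove $\operatorname{dist}(x,\Gamma_i)\le2d_i(x)$ for $x\in R^n$.

Drop the index and write $d=d_i(x)$. We claim that
$$\langle x,y\rangle-g(y)-s-2\varepsilon\theta\le2d|y|\qquad(y\in B).\tag5$$
If $|y|\ge\varepsilon$, use $\lambda\in\Lambda$ with $|y|\le\lambda\le2|y|$. If $\mu=|y|<\varepsilon$, convexity gives $g(y)\ge g(0)-\mu\theta$, while
$$|x|\le F(1,x)+g(0)+\theta\le d+s+g(0)+\theta.$$
The left side of (5) is then at most
$$\mu d-(1-\mu)(s+g(0))+2(\mu-\varepsilon)\theta\le\mu d.$$
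This proves (5). By separation, an affine function $\langle x',y\rangle+\alpha$ lies above $\langle x,y\rangle-2d|y|$ on $R^n$ and below $g(y)+s+2\varepsilon\theta$ on $B$. The first property gives $\alpha\ge0$ and $|x'-x|\le2d$. The second then gives $x'\in\Gamma_i$.

Now let $n=1$. On $\{-1,0,1\}^N$ the corollary gives $|\Phi-\sum h_i|\le\beta'=c\,\varepsilon$, with $h_i(0)=0$. Since $\Phi(y)+\Phi(-y)\ge0$, we can raise the values $h_i(1)$ by a total of at most $2\beta'$ so that the intervals $\Gamma_i=[-h_i(-1),h_i(1)]$ are nonempty. Let $H$ be the support function of their product. Writing $y\in B^N$ as $\int_0^1\chi_{\{|y|>s\}}\operatorname{sgn}y\,ds$, we get $\Phi(y)\le H(y)+3\beta'$. Consequently also
$$\Phi(y)\ge\Phi(\operatorname{sgn}y)-\Phi(\operatorname{sgn}y-y)\ge H(y)-6\beta' .$$

The net in Lemma 4 has about $\varepsilon^{-n}$ points. By classifying points together with their subgradients, we can manage with about the square root of this number. Define the *width* of $P\subset R^n\times R^n$ as the supremum of $\langle y-y',x-x'\rangle$, where $y,y'$ range over the first projection of $P$ and $x,x'$ range independently over the second.

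LEMMA 6. *Let $r\ge0$ and $d$ be given in one of the following ways.*

(a) *$r(y,x)=\sup_{z\in B}\{\langle x,z-y\rangle-g(z)+g(y)\}$, with $g$ bounded on $B$, and $d=n$.*

(b) *$r(y,x)=|x-\hat x|+\sup_{w\in\Gamma}\langle w-\hat x,y\rangle$, where $\hat x$ is the point nearest to $x$ in a nonempty compact convex set $\Gamma\subset R^n$, and $d=n-1\ge1$.*

*Then, for each $s>0$, the set*
$$R=\{(y,x)\mid |y|\le1,\ \varepsilon|x|\le s,\ r(y,x)\le s\}$$
*can be divided into at most $c_n\varepsilon^{-d/2}\ell^{2n}$ sets of width at most $s/\ell^2$.*

*Proof.* By scaling we may assume $s=\varepsilon$, so that $|x|\le1$ on $R$. It suffices to find $c_n\varepsilon^{-d/2}$ pieces of width at most $16\varepsilon$. Indeed, the first projection of such a piece has diameter at most $16\varepsilon$ in the seminorm $y\mapsto\sup\langle y,x-x'\rangle$ defined by its second projection. The usual volume argument divides it into $(c\ell^2)^n$ parts of diameter at most $\varepsilon/\ell^2$.

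In case (a), any two points of $R$ satisfy $\langle y-y',x-x'\rangle\ge-2\varepsilon$, and hence
$$|y-y'|^2+|x-x'|^2\le|(y+x)-(y'+x')|^2+4\varepsilon .$$
Divide $2B$ into $c_n\varepsilon^{-n/2}$ sets of diameter at most $\sqrt\varepsilon$, and classify points by $y+x$. Each piece has width at most $5\varepsilon$.

In case (b), the points with $|y|\le\varepsilon$ form a piece of width at most $4\varepsilon$. The others lie in layers $\varepsilon/\tau<|y|\le2\varepsilon/\tau$, where $\tau=2^{-j}\in(\varepsilon,1]$. In such a layer, $\theta=y/|y|$ satisfies
$$\langle w-\hat x,\theta\rangle\le\tau\qquad(w\in\Gamma).\tag6$$
The point $z=\hat x+\theta$ belongs to $W=(\Gamma\cap2B)+B$. By (6), it lies within $\tau$ of the boundary of $W$. That boundary is the image of the sphere of radius 3 under the nearest-point map, a contraction. So the layer can be divided into $c_n\tau^{-(n-1)/2}$ pieces, in each of which $|z-z'|\le\sqrt\tau$.

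For two points of one piece, $\langle\theta-\theta',\hat x-\hat x'\rangle\le|z-z'|^2/4\le\tau$. Together with (6), this gives
$$-\tau\le\langle\theta,\hat x-\hat x'\rangle\le2\tau.$$
For three points of the piece, therefore,
$$|\langle y,x'-x''\rangle|\le3\tau|y|+2\varepsilon\le8\varepsilon,$$
and the width is at most $16\varepsilon$. Summing the numbers of pieces over $\tau$ finishes the proof.

LEMMA 7. *One has $\gamma\le\frac d2\varepsilon\ell+c_n\varepsilon\log\ell$ with $d=n$. If $\Phi$ is positively homogeneous and $n\ge2$, this holds with $d=n-1$.*

*Proof.* Define $r_i$ as in Lemma 6, using $g_i$ from (3) in the first case and $\Gamma_i$ from Lemma 5 in the second. If $x$ is a subgradient of $\Phi$ at $y\in B^N$, then $\|x\|\le1$ and
$$\sum r_i(y_i,x_i)\le c_n\varepsilon\ell .$$
Indeed, in the first case the sum is at most $\gamma$, by (3). In the second, $x\in K$ and $\langle x,y\rangle=\Phi(y)$, so the sum is at most $2e(K,\Gamma)+e(\Gamma,K)$. Lemmas 4 and 5 now apply.

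Let $U,V$ be matched in $B^N$. Choose a subgradient $U^*$ at each value of $U$. Given $V$, draw each $V_i^*$ from the conditional law of $U^*_i$ given that $U_i$ takes the value $V_i$. Then $(U_i,U^*_i)$ and $(V_i,V_i^*)$ have the same law. Put
$$s_i=\ell\,\mathbf E\bigl[r_i(U_i,U_i^*)+\varepsilon|U_i^*|\bigr]+\varepsilon/|N|,$$
so that $\sum s_i\le c_n\varepsilon\ell^2$. By Markov's inequality, $(U_i,U_i^*)$ lies in the corresponding set $R_i$ of Lemma 6 with probability at least $1-1/\ell$.

Divide the finite range of $(U_i,U_i^*)$ into classes, using the pieces of Lemma 6 inside $R_i$ and single points outside. For a class $a$, let $X_i(a)$ be its first projection and $\xi_i(a)$ a point of its second projection. Set
$$\Psi(a)=\min\{\Phi(y)-\langle\xi(a),y\rangle\mid y_i\in X_i(a_i)\}.$$
Let $A$ and $A'$ be the families of classes of $(U,U^*)$ and $(V,V^*)$. They are matched, and $\mathbf E\langle\xi(A),U\rangle=\mathbf E\langle\xi(A'),V\rangle$. By definition,
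$$\Psi(A')\le\Phi(V)-\langle\xi(A'),V\rangle .$$
On the other hand, $\Phi(y)\ge\Phi(U)+\langle U^*,y-U\rangle$, so the bound on the widths gives
$$\Psi(A)\ge\Phi(U)-\langle\xi(A),U\rangle-\sum s_i/\ell^2 .$$
Thus
$$\mathbf E\Phi(U)-\mathbf E\Phi(V)\le\mathbf E\Psi(A)-\mathbf E\Psi(A')+c_n\varepsilon .$$
By Lemma 1(b), $\Psi$ has defect at most $\varepsilon$ and gap at most $\gamma\le c_n\varepsilon\ell$. Apply Lemma 3 with $\eta=1/\ell$ and $q=c_n\varepsilon^{-d/2}\ell^{2n}$.

**4. Approximation by convex integrals.** We return to the measure space $T$. The first lemma keeps singular parts from arising in the passage to the limit. It plays the role of the absolute continuity argument in [16, Theorem 4].

LEMMA 8. *If $J$ is admissible and has defect at most $\varepsilon$, there is a summable $w>0$ such that*
$$J(v)\le J(v')+\int_Tw\,|v-v'|\,dt+5\varepsilon\qquad(v,v'\in\mathcal B).$$

*Proof.* Assume $J(0)=0$. Fix a summable $w_0>0$, and let $m=w_0\,dt$. Since $J$ is a supremum of affine functionals with summable slopes, each $v_0\in\mathcal B$ satisfies
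$$\liminf_{m(E)\to0}\ \inf_{v\in\mathcal B}J([v,v_0]_E)\ge J(v_0).\tag7$$
Let
$$\mu=\lim_{\delta\downarrow0}\ \sup\{J(\chi_Ev)\mid m(E)\le\delta,\ v\in\mathcal B\},$$
a number in $[0,1]$. Given $\delta,\zeta>0$, choose $v_0\in\mathcal B$, supported on a set of $m$-measure at most $\delta$, with $J(v_0)>\mu-\zeta$. By (7), we can then choose $E$ with $m(E)\le\delta$, and $v\in\mathcal B$, so that both $J([0,v_0]_E)$ and $J(\chi_Ev)$ exceed $\mu-\zeta$. By (1), $J([v,v_0]_E)>2\mu-2\zeta-2\varepsilon$. Hence $\mu\ge2\mu-2\varepsilon$, that is, $\mu\le2\varepsilon$.

Using (7) again, fix $\delta>0$ such that $-\varepsilon/4\le J(\chi_Ev)\le9\varepsilon/4$ whenever $m(E)\le\delta$ and $v\in\mathcal B$. Given $v,v'$, let $E=\{|v-v'|>\varepsilon/2\}$. If $m(E)\le\delta$, then
$$J(v)\le J([v,v']_E)+\tfrac12\varepsilon\le J(v')+J(\chi_Ev)-J(\chi_Ev')+\tfrac52\varepsilon\le J(v')+5\varepsilon .$$
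Otherwise $\int w_0|v-v'|\,dt\ge\delta\varepsilon/2$. Since always $J(v)-J(v')\le2$, the function $w=4w_0/(\delta\varepsilon)$ serves.

For a finite partition $\{E_i\}$ of $T$ into sets of positive measure, put
$$\Phi(y)=J\Bigl(\sum y_i\chi_{E_i}\Bigr),\qquad m_i=\int_{E_i}w\,dt .$$
This $\Phi$ satisfies the assumptions of §3.

LEMMA 9. *Fix $r,r'\ge0$. Suppose that for every partition there are convex $m_i$-Lipschitz functions $g_i$ on $R^n$ with $\Phi-r'\le\sum g_i\le\Phi+r$ on $B^N$. Then*
$$J-r'\le I_g\le J+r\quad\text{on }\mathcal B$$
*for a finite normal convex integrand $g$ such that $g(t,\cdot)$ is $w(t)$-Lipschitz. If all the $g_i$ are positively homogeneous, so is $g(t,\cdot)$.*

*Proof.* For $t\in E_i$ set
$$k(t,y)=\frac{g_i(y)-g_i(0)}{m_i}+\frac{\sum_jg_j(0)}{\|w\|_1}.$$
For each $y$, these functions are bounded in $L^\infty$ independently of the partition. Direct the partitions by refinement, and take a subnet along which $k(\cdot,y)$ converges weak* for every rational $y$.

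The Lipschitz, convexity and homogeneity relations with rational data are countable in number, and they pass to the limit almost everywhere. Set the limit equal to 0 on the exceptional null set, extend it in $y$ by continuity, and multiply by $w$. The resulting $g$ is normal by [16, corollary to Lemma 2].

The required inequalities hold for simple functions in $\mathcal B$ with rational values, because they hold for all sufficiently fine partitions. They extend to $\mathcal B$ by uniform approximation.

THEOREM 1. *Let $J$ be admissible, with defect at most $\varepsilon$. There is a finite normal convex integrand $g$ such that*
$$\sup_{\mathcal B}|J-I_g|\le\min\Bigl\{c\,\omega_n,\ \frac n4\varepsilon\ell+c_n\varepsilon\log\ell\Bigr\}.$$

*Proof.* Replace each $g_i$ in (3) by $\inf_{z\in B}\{g_i(z)+m_i|y-z|\}$. By Lemma 8, the new sum lies between $\Phi-5\varepsilon$ and $\Phi+\gamma$ on $B^N$. Apply Lemma 9, with $r$ the smaller of the bounds in Lemmas 4 and 7. Adding a multiple of $w(t)$ to the integrand centers the error, which becomes at most $(r+5\varepsilon)/2$.

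THEOREM 2. *Let $C$ be a convex $\varepsilon$-decomposable subset of the unit ball of $L^1_n$. There are compact convex sets $\Gamma(t)$, bounded by a summable function and having a normal indicator integrand, such that*
$$D=\{u\in L^1_n\mid u(t)\in\Gamma(t)\text{ almost everywhere}\}$$
*is nonempty and satisfies*
$$e(C,D)\le c\,\varepsilon\log\ell,\qquad e(D,C)\le\min\Bigl\{c\,\omega_n,\ \frac{n-1}2\varepsilon\ell+c_n\varepsilon\log\ell\Bigr\}.$$
*If $n=1$, one can have $\rho(C,D)\le c\,\varepsilon$.*

*Proof.* Take $J=\sigma_C$. For each partition, Lemmas 4, 5 and 7 give a product set $\Gamma$ satisfying these estimates relative to $K$.

Let $P$ be the coordinatewise nearest-point map onto $\prod m_iB$. It is a contraction. By Lemma 8 with $v'=0$, it moves points of $K$ by at most $5\varepsilon$. Replacing $\Gamma$ by the convex hull of $P\Gamma$, which is again a product, therefore increases each of $e(K,\Gamma)$ and $e(\Gamma,K)$ by at most $5\varepsilon$. The support functions of the new factors are $m_i$-Lipschitz.

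Lemma 9 now gives an integrand $h$ such that $h(t,\cdot)$ is the support function of a nonempty compact convex set $\Gamma(t)\subset w(t)B$. The indicator of $\Gamma(t)$ is normal, and $D$ is nonempty, by [16, Lemmas 5 and 4]. The conjugacy theorem gives $\sigma_D=I_h$. So the two inequalities of Lemma 9 are the required estimates.

The next statement is the stable form of the conjugacy theorem.

COROLLARY. *Let $C$ and $D$ be as in Theorem 2. Let $f(t,x)$ be finite, convex and $\lambda$-Lipschitz in $x$, and measurable in $t$, with $f(\cdot,0)$ summable. For each $R>0$ there is a normal convex integrand $g$ such that*
$$\Bigl|\sup_{u\in C}\{\langle u,v\rangle-I_f(u)\}-I_g(v)\Bigr|\le\tfrac12(\lambda+R)\,\rho(C,D)\qquad(\|v\|_\infty\le R).$$

*Proof.* Add the indicator of $\Gamma(t)$ to $f$. The sum is normal, with the same countable family as the indicator. Its conjugate $g$ satisfies $|g(t,0)|\le|f(t,0)|+\lambda w(t)$. By the conjugacy theorem, $I_g(v)$ is the supremum of $\langle u,v\rangle-I_f(u)$ over $D$.

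This expression is $(\lambda+R)$-Lipschitz in $u$. So the supremum over $C$, minus $I_g(v)$, lies between $-(\lambda+R)e(D,C)$ and $(\lambda+R)e(C,D)$. Center the error as before.

**5. The constants cannot be improved.** Now let $T=[0,1]$. Given $y_1,\dots,y_m\in B$, divide $T$ into $m$ equal intervals, and let $v^k$ take the value $y_{i+k}$ on the $i$th, with indices modulo $m$. Regard $y_k$ also as a constant function.

A local functional $G$ is separable on these step functions, so $\sum G(v^k)=\sum G(y_k)$. Hence every $J$ satisfies
$$\sup_{\mathcal B}(J-G)+\sup_{\mathcal B}(G-J)\ge\frac1m\sum_k\bigl[J(y_k)-J(v^k)\bigr].\tag8$$
The left side is at most $2\sup_{\mathcal B}|J-G|$. If $J=\sigma_C$ and $G=\sigma_D$, with $D$ bounded and decomposable, it is also at most $\rho(C,D)$. If $C$ is bounded and $D$ is not, then $\rho(C,D)=+\infty$.

THEOREM 3. *For $n\ge2$ there is a convex set $C$ of functions bounded by 1, which is $\varepsilon$-decomposable even in the uniform norm, such that*
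$$\rho(C,D)\ge b\qquad\text{and}\qquad\sup_{\mathcal B}|\sigma_C-G|\ge b/2$$
*for every nonempty decomposable $D$ and every local $G$, where*
$$b=\max\Bigl\{\omega_n/c,\ \frac{n-1}2\varepsilon\ell-c_n\varepsilon\Bigr\}.$$
*For $n=1$ the same holds with $b=\varepsilon$.*

*Proof.* For $n=1$, let $C$ consist of the constants in $[-\varepsilon,\varepsilon]$, and use (8) with $y_1=1$ and $y_2=-1$.

For $n\ge2$, let $p$ be the least even integer not below $(\ln2)/\varepsilon$. For a probability measure $\nu$ on $B$, let $Z_\nu\subset B$ be the compact convex set with support function
$$h_\nu(y)=\Bigl(\int\langle x,y\rangle^p\,d\nu(x)\Bigr)^{1/p}.$$
Let $C$ consist of the measurable functions whose values lie almost everywhere in a single $Z_\nu$, with $\nu$ depending on the function. (This is the unit ball of Pietsch's $p$-summing norm [13] for the operators $y\mapsto\langle u(\cdot),y\rangle$ into $L^\infty$. The number $1/\kappa$ below is the $p$-summing constant of Euclidean space, computed by Gordon [6].)

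The set $C$ is convex, since $h_\nu$ is concave in $\nu$. Moreover,
$$\max(h_\nu,h_{\nu'})\le2^{1/p}h_{(\nu+\nu')/2}.$$
So $2^{-1/p}[u,u']_E\in C$ whenever $u,u'\in C$. This function is uniformly within $1-2^{-1/p}\le\varepsilon$ of the splice.

Take the $y_k$ on the unit sphere. Point masses show that $\sigma_C(y_k)=1$, whereas Hölder's inequality gives
$$\sigma_C(v^k)\le\sup_\nu\frac1m\sum_ih_\nu(y_i)\le\max_{x\in B}\Bigl(\frac1m\sum_i\langle x,y_i\rangle^p\Bigr)^{1/p}.$$
Let the points become uniformly distributed on the sphere. The last expression tends to $\kappa$, where
$$\kappa^p=\prod_{j=0}^{p/2-1}\frac{2j+1}{2j+n}\le\exp\Bigl(-\sum_{j=0}^{p/2-1}\frac{n-1}{2j+n}\Bigr)\le\Bigl(1+\frac pn\Bigr)^{-(n-1)/2}.$$
Thus the left side of (8) is at least $1-e^{-a}\ge a-a^2/2$, where
$$a=\frac{n-1}{2p}\ln\Bigl(1+\frac pn\Bigr)\le\frac12 .$$
Since $0\le p-(\ln2)/\varepsilon<2$, both lower bounds follow.

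THEOREM 4. *For every $n\ge1$ there is an admissible $J$ of defect at most $\varepsilon$ such that every local $G$ satisfies*
$$\sup_{\mathcal B}|J-G|\ge\frac n4\,\varepsilon\log\Bigl(1+\frac1{5n\varepsilon}\Bigr).$$

*Proof.* Let $p=(\ln2)/\varepsilon$. For probability measures $\nu$ on $B$, put
$$g_\nu(y)=\frac1p\ln\int e^{p(\langle x,y\rangle-|x|^2/2)}\,d\nu(x),\qquad J=\sup_\nu I_{g_\nu}.$$
Each $g_\nu$ is convex, has its gradient in $B$, and is at most $|y|^2/2$. So $J$ is admissible, and point masses give $J(y)=|y|^2/2$ for constants $y\in B$. The inequality $\max(g_\nu,g_{\nu'})\le g_{(\nu+\nu')/2}+\varepsilon$ gives (1).

By Jensen's inequality, the right side of (8) is at least
$$-\frac1p\ln\ \max_{x\in B}\frac1m\sum_ie^{-p|x-y_i|^2/2}.$$
Let the points become uniformly distributed in the cube $[-n^{-1/2},n^{-1/2}]^n$. The averages converge uniformly in $x$, and their limit is largest at $x=0$. Its value there is
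$$\Bigl(\int_0^1e^{-ps^2/(2n)}ds\Bigr)^n\le\Bigl(\int_0^1\Bigl(1+\frac{ps^2}{3n}\Bigr)^{-3/2}ds\Bigr)^n=\Bigl(1+\frac p{3n}\Bigr)^{-n/2}.$$
The assertion follows from (8), since $(\ln2)/3>1/5$.

REMARK. By scaling, the leading term for sets of radius $R$ is $\frac{n-1}2\varepsilon\log(R/\varepsilon)$. Boundedness therefore cannot be omitted from Theorem 2 when $n\ge2$. We have not decided whether the term $\varepsilon\log\ell$ in the upper bounds is needed. If $\rho$ is replaced by the usual Hausdorff distance $\max\{e(C,D),e(D,C)\}$, our results give the exact order, but they place the leading constant only between $(n-1)/4$ and $(n-1)/2$.
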